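# The Complexity of Disambiguation in Quantitative Constraint Logic Programming with One List Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted constraint logic grammars resolve an ambiguity by choosing the analysis of greatest value. Riezler's quantitative constraint logic programming computes this value by taking minima in clause bodies. It also allows other combination modes to be substituted, notably the product used in probabilistic grammars.

We determine what this substitution costs for programs whose predicates have one list argument, modified only at its front. Factors are rationals in (0,1], and the program is part of the input. With minima, deciding which of two atoms has the greater value is in 2EXPTIME. We prove that with products it is 2EXPSPACE-complete, even if every predicate has two clauses of probability 1/2. If each clause may choose either mode, it is 3EXPTIME-complete. In all three cases, comparison with an explicitly given value takes only exponential time.

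The upper bound for products rests on a pumping argument showing that some best proof uses only lists of doubly exponential length. As a corollary of our bounds, comparing the lengths of the shortest words of two indexed grammars, with erasing rules allowed, is 2EXPSPACE-complete.

## 1 Introduction

A constraint logic grammar (CLG) usually assigns several analyses to a sentence, and a parser has to choose among them. Weights make this choice precise: each analysis receives a value computed from the clauses it uses, and the greatest value wins.

Riezler [17] gave such grammars a formal semantics by carrying van Emden's quantitative deduction [9] over to the constraint logic programming (CLP) scheme of Höhfeld and Smolka [13]. In his scheme a clause multiplies its factor by the minimum of the values in its body. He chooses the minimum partly because it supports alpha-beta search, and remarks that other monotone modes would serve for the semantics. In particular, substituting the product captures the calculation in Eisele's probabilistic CLGs [8].

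This leaves open how far the prospect of efficient search extends to the other modes. The question is only meaningful where unweighted deduction is decidable. We therefore consider *list programs*, in which every predicate has one list argument and clauses add or remove symbols at its front. These are the logic programs behind indexed grammars [1], whose relation to unification grammars is studied in [4].

We distinguish the *threshold problem*, whether an atom reaches a given value, from the *preference problem*, whether one atom has at least the value of another. Our aim is to prove the two bold entries of the following table.

| Mode | Threshold | Preference |
|---|---|---|
| minimum | EXPTIME-complete | in 2EXPTIME |
| product | EXPTIME-complete | **2EXPSPACE-complete** |
| either, clause by clause | EXPTIME-complete | **3EXPTIME-complete** |

We also determine, in numbers of exponentials, how long the lists in a proof must be. Exponential length suffices for some proof. For a best proof, doubly exponential length is sufficient and sometimes necessary with products, and triply exponential length can be necessary when the modes are mixed.

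Earlier work covers the unweighted case and, in substance, the minimum. Unweighted deduction is nonemptiness of indexed grammars, which is EXPTIME-complete [10]. With minima and equal factors, a best proof is a fastest winning strategy in a pushdown reachability game. Carayol and Hague [5] compute such strategies in 2EXPTIME; see also [16]. For products, the closest results concern word lengths in indexed languages. The pumping lemmas of Hayashi [12] and Smith [20] give triply exponential bounds. Mandel, Mascle and Zetzsche [15] recently showed that the only word of a grammar can be this long. They also proved that comparing downward closures is co-3NEXP-complete, but a downward closure does not determine the length of a shortest word. We know of no earlier lower bound beyond EXPTIME for the preference problem with products, and of no doubly exponential bound on the lists of best proofs.

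Several ingredients below are borrowed. Etessami, Stewart and Yannakakis [11] applied linear forms in logarithms to maximum-probability context-free parsing. Making the effect of popping uniform along a stack is related to the use of idempotents in [15]. Our reductions use Savitch's recursion [19] and counters in the style of Stockmeyer [21]. Punishing a false counting step by weight is familiar from weighted automata and games [2, 7], and testing equality by a squared difference is familiar from rational series [18].

## 2 List Programs and Their Decision Problems

Let $\Gamma$ be a finite alphabet. Our constraint language has the domain $\Gamma^*$ of lists. Its constraints are conjunctions of equations $Y=uX$ and $Y=u$ with $u\in\Gamma^*$. We abbreviate clauses and queries by substituting these equations into the atoms.

**Definition 1 (list program).** A list program is a finite set of clauses
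$$p(uX)\leftarrow_f q_1(v_1X)\ \&\ \dots\ \&\ q_k(v_kX),$$
where $k\ge0$, $u,v_1,\dots,v_k\in\Gamma^*$, and the factor $f\in(0,1]$ is a rational written in binary. Each clause has a *mode*, minimum or product. A *min program* or *product program* uses only that mode. A *mixed program* may use both.

**Definition 2 (proof, value).** A proof of a ground atom $A$ is a finite tree of ground clause instances with root $A$. The value of a node is the factor of its clause times the minimum or the product of the values of its children, according to the mode. An empty minimum or product is 1. The value $\mu(A)$ is the greatest value of a proof of $A$, or 0 if there is none. A proof of value $\mu(A)$ is a *best proof*.

The maximum exists because only finitely many products of factors exceed any positive bound. Stage $i$ of the chain construction in [17] records the best value among proofs of depth at most $i$. Hence $\mu$ is the membership function of the minimal model.

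**Definition 3 (threshold, preference).** The input contains a list program and a ground atom $A$. The threshold problem asks whether $\mu(A)\ge v$ for a rational $v\in(0,1]$ given in binary. The preference problem asks whether $\mu(A)\ge\mu(A')$ for a second ground atom $A'$.

*Example 1.* Consider the clauses
$$p(aX)\leftarrow_1 p(X)\ \&\ p(X),\qquad p(bX)\leftarrow_{1/2},\qquad q(aX)\leftarrow_{1/2}q(X),\qquad q(bX)\leftarrow_{1/2}.$$
On the list $a^kb$, predicate $q$ has value $2^{-k-1}$. Predicate $p$ has value $1/2$ with minima and $2^{-2^k}$ with products. For $k\ge2$ the two modes prefer different atoms.

We mostly work with *costs*. The cost of a clause, proof or atom is $-\log_2$ of its factor or value. Thus a node costs as much as its clause plus the maximum (min mode) or the sum (product mode) of the costs of its children. In either mode a tree costs at least as much as each of its subtrees. Repetitions of an atom along a branch can therefore be removed without increasing the cost.

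A program is in *normal form* if its clauses have the following shapes.

| fact | split | push | pop |
|---|---|---|---|
| $p(X)\leftarrow_f$ | $p(X)\leftarrow_f q(X)\ \&\ r(X)$ | $p(X)\leftarrow_f q(aX)$ | $p(aX)\leftarrow_f q(X)$ |

Any other clause can be decomposed in polynomial time, using fresh predicates, into pops, splits of the same mode, pushes and facts. The first new clause keeps the factor and the others get factor 1. A query $p(s)$ can be replaced by $p'(\bot)$, where $p'(X)\leftarrow_1p(sX)$ and the symbol $\bot$ occurs in no clause. Both changes preserve values.

## 3 The Complexity of Quantitative List Programs

Write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Hardness refers to polynomial-time many-one reductions.

### 3.1 Best Proofs and Upper Bounds

In this subsection programs are in normal form and queries have the form $p(\bot)$. Let $Q$ be the set of predicates. Let $n\ge2$ bound the numbers of predicates, symbols and clauses, and the bit lengths of the factors. Every clause cost is then 0 or lies in $[2^{-n},n]$.

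First we isolate the part of a proof that depends only on the first symbol of a list.

**Definition 4 (fragment).** An $(a,p)$-fragment is defined like a proof of $p(a)$, except that nodes with the empty list are left unexpanded. These nodes are its *exits*, and all others are *inner nodes*. A $q$-exit is an exit with predicate $q$. For $x\in[0,\infty]^Q$, let $T[x]$ be the cost of the fragment $T$ when each $q$-exit costs $x(q)$. The *height* of a fragment or proof is the greatest length of a list in it.

Let $\nu$ be a node labeled $p(as)$. Cut every branch below $\nu$ at its first node with list $s$, if it has one. Up to the common suffix $s$, the result is an $(a,p)$-fragment, the *fragment of $\nu$*. We say that its exits *carry* the subtrees rooted at them. Conversely, any $(a,p)$-fragment can be placed at $\nu$, provided that we supply a proof of $q(s)$ for each $q$-exit.

Let $F_h(a,x)(p)$ be the least value of $T[x]$ over $(a,p)$-fragments of height at most $h$, or $\infty$ if there is none. In particular $F_0=\infty$. The $(\bot,p)$-fragments are exactly the proofs of $p(\bot)$.

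**Lemma 1 (recursion).** *For a mixed program and $h\ge1$, we have $F_h(a,x)=y_n$. Here $y_0=\infty$, and $y_{t+1}(p)$ is the least of the following quantities, where $c$ is the cost of the clause concerned:*

- *$c$, for a fact $p(X)\leftarrow$;*
- *$c+\max\{y_t(q),y_t(r)\}$ or $c+y_t(q)+y_t(r)$, according to the mode, for a split $p(X)\leftarrow q(X)\ \&\ r(X)$;*
- *$c+F_{h-1}(a',y_t)(q)$, for a push $p(X)\leftarrow q(a'X)$;*
- *$c+x(q)$, for a pop $p(aX)\leftarrow q(X)$.*

*Proof.* By induction on $t$, $y_t(p)$ is the least cost of a fragment of height at most $h$ in which every branch has at most $t$ nodes with list $a$. Facts, splits and pops are immediate. After a push, the fragment of the child is an $(a',q)$-fragment of height at most $h-1$. Its $r$-exits carry $(a,r)$-fragments, which can be chosen independently at cost $y_t(r)$. Finally, removing repetitions leaves at most $n$ nodes with list $a$ on each branch. ∎

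**Lemma 2 (tabulation).** *Given a mixed program and an integer $V\ge1$, one can in time $(2^nV)^{O(n^2)}$ either compute $\mu(p(\bot))$ or establish that $p(\bot)$ costs more than $V$.*

*Proof.* Let $W$ consist of $\infty$ and all sums of clause costs that are at most $V$. Such a sum has at most $2^nV$ nonzero terms. Hence $|W|\le(2^nV+1)^n+1$, and the corresponding values are rationals with $O(n2^nV)$ bits.

Replace every cost above $V$ by $\infty$. Since a fragment costs at least as much as each of its exits, this truncation may be applied to all intermediate results of Lemma 1. The truncated table of $F_h$ on $\Gamma\times W^Q$ is therefore computed from that of $F_{h-1}$ by a rule independent of $h$. Entries never increase. After at most $n^2|W|^{n+1}$ rounds the table is stationary, and it then contains the answer. ∎

The next lemma selects a best proof that cannot be flattened. Its proof allows for clauses of cost zero.

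**Lemma 3 (staircase).** *Let $p(\bot)$ be provable from a product program, and let $H$ be the least height of a best proof. There is a best proof $T$ with nodes $\nu_1,\dots,\nu_H$ such that $\nu_k$ has a list of length $k$ and the following hold. Write $a_k$ for the first symbol of that list, $p_k$ for the predicate of $\nu_k$, and $T_k$ for its fragment.*

*(i) For $k<H$, the node $\nu_{k+1}$ is an inner node of $T_k$.*

*(ii) For each $q$, all $q$-exits of $T_k$ carry the same subtree. Let $x_k(q)$ be its cost, or $\infty$ if there is no $q$-exit.*

*(iii) If $i<j$ and $(a_i,p_i)=(a_j,p_j)$, then $T_j[x_i]>T_i[x_i]$.*

*Proof.* Call a node a *peak* if its list has length $H$. Call a best proof of height $H$ *extremal* if it has as few peaks as possible. We choose the nodes inductively, keeping $T$ extremal and maintaining (i), (ii) and

(∗) the subtree at $\nu_k$ contains a peak, but no subtree carried by an exit of $T_1,\dots,T_k$ does.

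*Base:* Take any extremal proof and let $\nu_1$ be its root. There are no exits.

*Step:* Let $k<H$. By (∗), all peaks below $\nu_k$ are inner nodes of $T_k$. Call an inner node of $T_k$ a *candidate* if its list has length $k+1$, its parent's list has length $k$, and its subtree contains a peak. Candidates exist. Let $\nu_{k+1}$ be a deepest one.

An exit of $T_{k+1}$ is an inner node of $T_k$ with a list of length $k$. If it carried a peak, the branch to that peak would contain a deeper candidate. So (∗) holds for $k+1$.

For each $q$, the subtrees carried by the $q$-exits of $T_{k+1}$ prove the same atom. They are all best proofs, because costs add and $T$ is best. Replace them all by copies of one of them. They contain no peaks, so $T$ stays extremal. For $l\le k$, any exit of $T_l$ inside an inserted copy is a copy of an old exit of $T_l$, together with its subtree. Thus (i), (ii) and (∗) are preserved.

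It remains to prove (iii). Suppose $T_j[x_i]\le T_i[x_i]$. The right side is finite, so every predicate at an exit of $T_j$ also occurs at an exit of $T_i$. Place $T_j$ at $\nu_i$ and complete it with the subtrees that (ii) provides for $T_i$. The result is a best proof. The lists of the moved fragment have length at most $H-(j-i)$, and by (∗) the attached subtrees contain no peaks. We have removed a peak and added none, contradicting the choice of $H$ or of $T$. ∎

This gives a short proof of bounds that are known in substance [5, 12, 20]. Put
$$d=n(n+1)^{n^22^n}=\exp_2(O(n)),\qquad U=n2^d=\exp_3(O(n)).$$

**Lemma 4 (cost bounds).** *If $p(\bot)$ is provable from a mixed program, it has a proof of height at most $n^22^n$, and its cost is at most $U$. For a min program its cost is at most $nd$.*

*Proof.* Provability does not depend on factors or modes. Apply Lemma 3 with all factors equal to 1, so that $x_k\in\{0,\infty\}^Q$. By (iii) the triples $(a_k,p_k,x_k)$ are distinct, whence $H\le n^22^n$. There are at most $d$ atoms with lists of at most this length. After removing repetitions, the proof has at most $d$ nodes on each branch and fewer than $2^d$ nodes altogether. With the original factors, each clause costs at most $n$. ∎

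**Proposition 1.** *The threshold problem is EXPTIME-complete for min, product and mixed programs. The preference problem is in 2EXPTIME for min programs and in 3EXPTIME for mixed programs.*

*Proof.* For the three upper bounds, apply Lemma 2 with $V=1+\lceil-\log_2v\rceil$, $V=nd$ and $V=U$ respectively. With all factors and $v$ equal to 1, the threshold problem is nonemptiness of indexed grammars, which is EXPTIME-hard [10]. ∎

For products, comparing the vectors $x_k$ exactly would bound the height of a best proof only by a triple exponential. We save one exponential by comparing them only up to a factor of two. The resulting error is paid for by the parts of the proof that are discarded.

**Theorem 1 (short lists).** *If $p(\bot)$ is provable from a product program, it has a best proof of height $\exp_2(O(n))$.*

*Proof.* Take the proof $T$ of Lemma 3, and let $m_k(q)$ be the number of $q$-exits of $T_k$. By (i), if $l<k$, then all nodes of $T_k$, including its exits, are inner nodes of $T_l$.

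*Colors.* Color each index $k$ by $(a_k,p_k)$ together with the following information for each $q$:

- that $m_k(q)=0$; or
- that $m_k(q)>0$ and $x_k(q)=0$; or
- in the remaining case, the integers $\lfloor\log_2m_k(q)\rfloor$ and $\lfloor\log_2x_k(q)\rfloor$.

In the last case $x_k(q)\ge2^{-n}$ and $m_k(q)x_k(q)\le U$. So there are at most $C=n^2(n+\log_2U+2)^{2n}=\exp_2(O(n))$ colors. Suppose that $H\ge C\,(4n)^{2^n}$. We derive a contradiction, which proves the theorem.

Some $(4n)^{2^n}$ indices have the same color. Their fragments have the same set $Q'$ of exit predicates.

*Persistent and transient predicates.* For $q\in Q'$ and indices $l<k$ of this color, write $l\prec_qk$ if the subtree carried by a $q$-exit of $T_k$ contains a $q$-exit of $T_l$. The exits of $T_l$ in such a subtree are the first nodes on its branches with lists of length $l-1$. By (ii), the relation therefore does not depend on which $q$-exit is taken, and it is transitive.

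A partial order on $L^2$ elements has a chain or an antichain of $L$ elements. Applying this once for each $q\in Q'$, we obtain a set $I$ of $4n$ indices of the same color which, for each $q\in Q'$, is a chain or an antichain of $\prec_q$. Call $q$ *persistent* in the first case and *transient* in the second. Let $i=\min I$ and $j=\max I$.

*Disjoint parts.* Let $q$ be persistent. From each $q$-exit of $T_j$, descend through a $q$-exit of every $T_k$ with $k\in I$, in decreasing order of $k$, to a $q$-exit of $T_i$. Call this last node *reserved*. There are $m_j(q)$ reserved $q$-exits. For any one transient predicate $t$, consider these parts of the subtree at $\nu_i$:

(a) the set of inner nodes of $T_j$;

(b) the subtrees carried by the reserved exits;

(c) the subtrees carried by the $t$-exits of the fragments $T_k$ with $k\in I$.

They are pairwise disjoint, for the following reasons.

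- The nodes in (a) are inner nodes of every $T_k$ with $k\in I$, so they lie in none of the carried subtrees.
- Distinct exits of one fragment carry disjoint subtrees.
- Let $l<k$ lie in $I$. An exit of $T_k$ is an inner node of $T_l$, so it is not at or below an exit of $T_l$. A $t$-exit of $T_l$ is not below a $t$-exit of $T_k$, since $t$ is transient.
- A branch meets at most one exit of each $T_k$. The branch to a reserved exit meets an exit with a persistent predicate for every $k\in I$, so it enters no subtree in (c). Conversely, the roots of the subtrees in (c) belong to $T_i$, so none is strictly below a reserved exit.

*Accounting.* Choose a transient $t$ that maximizes $e=m_j(t)x_i(t)$. If there is no transient predicate, omit (c) and put $e=0$. Equality of colors gives $m_k(t)x_k(t)\ge e/4$ for each $k\in I$. Hence the subtrees in (c) cost at least $4n\cdot e/4=ne$ together. Let $c_j$ be the total cost of the clauses applied at the inner nodes of $T_j$. Then
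$$T_i[x_i]\ \ge\ c_j+\sum_{q\text{ persistent}}m_j(q)x_i(q)+ne\ \ge\ c_j+\sum_{q\in Q'}m_j(q)x_i(q)\ =\ T_j[x_i].$$
This contradicts Lemma 3(iii). ∎

The values themselves may have triply exponentially many digits, so we have to compare them without writing them down. We use the following case of the theorem of Baker and Wüstholz [3]. Let $\alpha_1,\dots,\alpha_k\ne1$ be positive rationals with numerators and denominators at most $A\ge3$. Let $z_1,\dots,z_k$ be integers of absolute value at most $J\ge3$. If $\Lambda=\sum z_i\ln\alpha_i$ is nonzero, then
$$\ln|\Lambda|>-(16k)^{2(k+2)}(\ln A)^k\ln J .$$

**Theorem 2 (upper bound for products).** *The preference problem for product programs is in 2EXPSPACE.*

*Proof.* By Lemma 4, a best proof of either query applies clauses of nonzero cost at most $2^nU$ times. Use the bound above with $k\le n$, $A=2^n$ and $J=2^nU$. It yields a computable integer $\beta=\exp_2(O(n))$ such that the costs of the two queries, if finite, are equal or differ by at least $2^{-\beta}$.

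Replace each nonzero clause cost by a dyadic rational with relative error at most $\eta=2^{-\beta}/(8U)$. This takes $\exp_2(O(n))$ bits. The cost of every proof changes by a relative error of at most $\eta$.

Let $H$ be the bound of Theorem 1. Evaluate $F_H(\bot,\infty)$ for the new costs by the recursion of Lemma 1, truncating at $2U$ and storing no table. The recursion has depth $H$, and each call stores $O(n)$ numbers of $\exp_2(O(n))$ bits. The total space is $\exp_2(O(n))$.

An unprovable query receives $\infty$. By Theorem 1, a provable query receives its true cost up to an error of $\eta U=2^{-\beta}/8$. If both are provable, the first true cost is therefore at most the second exactly when the first result is at most the second plus $2^{-\beta}/2$. ∎

### 3.2 Computing with Costs and Lower Bounds

By Lemma 4, provability alone cannot force lists of more than exponential length. Our programs force them through costs. A coarse penalty makes a best proof write rows of doubly exponential length. A fine penalty then makes it copy these rows correctly.

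Unless stated otherwise, all clauses below have product mode and factor 1, apart from
$$\mathit{unit}(X)\leftarrow_{1/2}.$$
The cost of a proof is thus its number of *unit* nodes. A *test* is a predicate defined without *unit*, so that it costs 0 or $\infty$. A finite automaton reading a prefix of the list gives a test, with one pop for each transition and one fact for each accepting state. Tests are closed under conjunction and disjunction.

Fix a parameter $m$. Let $K\ge2^m$ be the product of the first $m$ primes, and let $R=2^K$. All constructions below take time polynomial in $m$.

For $0\le r<R$, the *numeral* $\langle r\rangle$ consists of the $K$ bits of $r$, least significant first, followed by $\#$. Consider lists $u\#s$ with $u\in\{0,1\}^*$. Counting modulo each prime separately gives tests *div* and *ndiv*, which say that $K$ does or does not divide $|u|$. Add, for $\gamma\in\{0,1\}$,

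```
short(#X) ←
short(γX) ← ndiv(γX) & short(X)
num(γX)   ← div(γX) & short(X)
```

Then *short* tests $|u|<K$, and *num* tests $|u|=K$.

A *gadget* $g[q]$ is a predicate defined in terms of a continuation predicate $q$, using fresh auxiliary predicates. For $D\subseteq\{0,1\}$, the gadget $\mathit{fill}_D[q]$ is

```
fill(X) ← fill(γX)          (γ ∈ D)
fill(X) ← num(X) & q(X)
```

It completes a numeral with bits from $D$ and continues with $q$. In clause bodies we write $q(\langle R-1\rangle vX)$ for $\mathit{fill}_{\{1\}}[q](\#vX)$. We write $q(\langle?\rangle vX)$ for $\mathit{fill}_{\{0,1\}}[q](\#vX)$, which guesses an arbitrary numeral.

Write $g[q](s)\Rightarrow\lambda\cdot q(s')$ if $g[q](s)$ can be expanded until only calls of the continuation remain, and every such expansion leaves exactly $\lambda$ calls, all equal to $q(s')$. The cost of $g[q](s)$ is then $\lambda$ times that of $q(s')$.

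Call $\lambda$ *realizable* if there is a gadget $\times\lambda[q]$, of size polynomial in $m$, such that $\times\lambda[q](s)\Rightarrow\lambda\cdot q(s)$ for every $s$, without popping any symbol of $s$. Constants are realizable by repeating $q(X)$ in a body. A product of two realizable numbers is realizable by nesting.

**Lemma 5 (powers).** *If $\lambda$ is realizable, there are gadgets with*
$$\mathit{up}_\lambda[q](\langle r\rangle s)\Rightarrow\lambda^r\cdot q(s),\qquad \mathit{down}_\lambda[q](\langle r\rangle s)\Rightarrow\lambda^{R-1-r}\cdot q(s),$$
*and $\lambda^{R-1}$ is realizable.*

*Proof.* Define $\mathit{up}=\mathit{up}_\lambda[q]$ by

```
up(X)    ← zero(X)        up(X)   ← dec(X)
zero(0X) ← zero(X)        dec(0X) ← dec(X)
zero(#X) ← q(X)           dec(1X) ← fill_{1}[×λ[up]](0X)
```

For $r=0$ only the left column succeeds, and it leaves $q(s)$. For $r>0$ only the right column succeeds. It replaces a prefix $0^k1$ by $1^k0$ and leaves $\lambda$ copies of $\mathit{up}(\langle r-1\rangle s)$. The first claim follows by induction on $r$. Interchanging 0 and 1 in these clauses gives *down*. Pushing $\langle R-1\rangle$ and calling *up* realizes $\lambda^{R-1}$. ∎

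Put $B=4^{R-1}$ and $G=B^R$. Both are realizable.

**Lemma 6 (coarse penalty).** *For each set $S$ of symbols there is a predicate $\mathit{step}_S$ with the following property. If the last symbol of $u$, and no other, belongs to $S$, then $\mathit{step}_S(\langle r'\rangle u\langle r\rangle s)$ is provable, and all its proofs cost*
$$G\,(B^e+B^{-e}),\qquad e=r-r'-1.$$
*This is $2G$ if $r'=r-1$, and more than $BG$ otherwise.*

*Proof.* Let $\mathit{skip}[q]$ pop up to and including the first symbol in $S$, and then call $q$. Define

```
step_S(X) ← down_B[skip[up_B[unit]]](X) &
            ×B²[up_B[skip[down_B[unit]]]](X)
```

The two body atoms cost $B^{R-1-r'}B^r=B^{R+e}$ and $B^2B^{r'}B^{R-1-r}=B^{R-e}$. ∎

Let $\Delta$ be a fixed alphabet disjoint from $\{0,1,\#,\star,\dashv\}$. A *row* is a word $w\in\Delta^R$. It is stored as the block
$$[w]=\langle0\rangle w_0\langle1\rangle w_1\cdots\langle R-1\rangle w_{R-1}\,\star .$$
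Fix $b\ge2$ and put $M=b^R$, which is realizable. For $g:\Delta\to\{0,\dots,b-1\}$, let $\mathrm{val}_g(w)=\sum_jg(w_j)b^j$.

**Lemma 7 (fine penalty).** *For any two such maps $g,h$ there is a predicate $\mathit{comp}_{g,h}$ with the following property. On a list $[w']\,u\,[w]\,s\dashv$ with $u\in\{0,1,\#\}^*$ it has exactly one proof, of cost*
$$2M^2+2\delta^2,\qquad\delta=\mathrm{val}_g(w')-\mathrm{val}_h(w).$$
*In particular, the cost is $2M^2$ exactly when $g(w'_j)=h(w_j)$ for all $j$.*

*Proof.* On lists containing $\dashv$, define functions $\alpha_g$ and $\sigma_g$ as follows.

- $\alpha_g(as)=g(a)+b\,\alpha_g(s)$ for $a\in\Delta$.
- $\alpha_g(\gamma s)=\alpha_g(s)$ for $\gamma\in\{0,1,\#\}$, and $\alpha_g(\star s)=\alpha_g(\dashv s)=0$.
- $\sigma_g(\star s)=\alpha_g(s)$, $\sigma_g(\dashv s)=0$, and $\sigma_g(\gamma s)=\sigma_g(s)$ for all other symbols $\gamma$.

On the list in the statement, $\alpha_g=\mathrm{val}_g(w')$ and $\sigma_g=\mathrm{val}_g(w)$. With $\bar g=b-1-g$ and $\bar h=b-1-h$ we get
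$$\alpha_g+\sigma_{\bar h}+1=M+\delta,\qquad\alpha_{\bar g}+\sigma_h+1=M-\delta .$$

Consider the family $1,\alpha_g,\alpha_{\bar g},\alpha_h,\alpha_{\bar h},\sigma_h,\sigma_{\bar h}$. For each symbol $\gamma\ne{\dashv}$, the value of each member at $\gamma s$ is a linear combination, with natural coefficients, of the values of the members at $s$. At $\dashv s$ each member is constantly 0 or constantly 1. The family of pairwise products has the same two properties.

Introduce a predicate for each pairwise product, with one clause for each first symbol. For $\gamma\ne{\dashv}$, the body repeats each predicate as often as its coefficient says. For $\dashv$, the body is empty or is $\mathit{unit}(X)$. By induction on the list, each predicate has exactly one proof, whose cost is the function it represents.

Finally, $(M+\delta)^2+(M-\delta)^2=2M^2+2\delta^2$ expands into a sum of pairwise products. This sum gives the body of $\mathit{comp}_{g,h}(X)$. ∎

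Both penalties have a large cost even when nothing is wrong. A proof might therefore gain by cheating once and then stopping early. The number $B$ has been chosen so that one counting error costs more than an entire correct proof.

**Theorem 3 (products).** *The preference problem for product programs is 2EXPSPACE-complete. Moreover, there are product programs of size polynomial in $m$ in which every best proof of some provable query has height at least $\exp_2(m)$.*

*Proof.* Membership is Theorem 2. For hardness, fix a deterministic one-tape machine deciding a 2EXPSPACE-complete language in doubly exponential space. Write its configurations over an alphabet $\Sigma$, and put $b=|\Sigma|^2$.

For an input of length $\ell$, choose $m\ge\ell$, polynomial in $\ell$, so that the configurations fit into $R$ cells, the machine halts within $2^R$ moves, and $R\ge\max\{8,b\}$. A move is given by a map $\tau:\Sigma^R\to\Sigma^R$ in which each output symbol depends on three adjacent input symbols. Halting configurations are fixed by $\tau$.

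Let $\Delta=\Sigma^3$, so that a row is a triple $(x,y,z)$ of words in $\Sigma^R$. Identify $\Sigma^2$ with $\{0,\dots,b-1\}$, and define, letter by letter,
$$g(x,y,z)=(x,z),\qquad h_0(x,y,z)=(x,y),\qquad h_1(x,y,z)=(y,z).$$
For $t\in\{0,1\}$ let $\mathit{check}_t=\mathit{comp}_{g,h_t}$. Automata of polynomial size provide the following tests.

- *end*, *more*: the first numeral is zero, respectively nonzero.
- *leaf*, *fork*: the numeral after the first $\star$ is zero, respectively nonzero.
- *moves*: the first row satisfies $y=\tau(x)$ and $z=\tau(y)$.
- $\mathit{check}_{\rm any}$: in the first row, $x$ is the initial configuration.
- $\mathit{check}_{\rm acc}$: the same holds, and $z$ contains the accepting state.

The main clauses follow. Here $a$ ranges over $\Delta$, and $t$ over $\{0,1,{\rm any},{\rm acc}\}$ unless restricted.

```
start_t(X) ← row_t(⟨R−1⟩X)                     (t = any, acc)
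child_t(X) ← level_t(⟨?⟩X)                     (t = 0, 1)
level_t(X) ← step_{⋆}(X) & row_t(X)            (t = 0, 1)
row_t(X)   ← cell_t(⟨R−1⟩a⋆X)
cell_t(X)  ← more(X) & pos_t(⟨?⟩aX)
pos_t(X)   ← step_Δ(X) & cell_t(X)
cell_t(X)  ← end(X) & check_t(X) & next(X)
next(X)    ← fork(X) & child_0(X) & child_1(X)
next(X)    ← leaf(X) & moves(X)
```

Consider a proof of $\mathit{start}_t(\dashv)$. Every *step* atom in it has a list of the form required by Lemma 6. Call the proof *regular* if $e=0$ at all these atoms.

*Regular proofs.* In a regular proof both kinds of numerals count down from $R-1$ to 0 in steps of one. The proof thus writes a complete binary tree of rows with levels $R-1,\dots,0$, and so with $N=2^R-1$ rows. It contains $N(R-1)+(N-1)$ *step* atoms. It also contains $N-1$ *comp* atoms, each comparing a row with its parent. Its cost is therefore at least
$$C_0=2G(NR-1)+2M^2(N-1).$$
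Equality holds exactly when, for every non-leaf row $(x,y,z)$, the two children have the forms $(x,\cdot,y)$ and $(y,\cdot,z)$. Call the tree *consistent* in this case.

*Other proofs.* We have $b^2\le R^2\le B$, and hence $M^2\le G$. Since $R\ge8$,
$$C_0\le2(R+1)2^R\,G\le4^{R-1}G=BG.$$
By Lemma 6, every proof that is not regular costs more than $C_0$.

*Acceptance.* In a consistent tree whose leaves pass *moves*, induction on $i$ shows that a row on level $i$ satisfies $z=\tau^{2^{i+1}}(x)$. At the root, $z$ is therefore the halting configuration. Conversely, repeatedly bisecting the first $2^R$ moves of the computation gives such a tree.

It follows that $\mathit{start}_{\rm any}(\dashv)$ costs exactly $C_0$. The atom $\mathit{start}_{\rm acc}(\dashv)$ costs $C_0$ if the machine accepts, and at least $C_0+1$ otherwise. It is provable in either case, because consistency affects only the cost. Add

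```
p(X) ← start_acc(X) & start_acc(X)
q(X) ← start_any(X) & start_any(X) & unit(X)
```

If the machine accepts, $p(\dashv)$ is strictly cheaper than $q(\dashv)$. Otherwise $q(\dashv)$ is strictly cheaper. This proves hardness.

Finally, every best proof of $\mathit{start}_{\rm any}(\dashv)$ is regular, and so contains a list of length at least $R\ge\exp_2(m)$. ∎

The hardness depends neither on clauses of cost zero nor on near ties. Call a product program *fair* if every predicate has exactly two clauses, both with factor $1/2$.

**Theorem 4 (fair programs).** *There is an $\varepsilon>0$ such that the preference problem is 2EXPSPACE-hard for fair programs, even under the promise that both values are positive and differ by a factor of at least $\exp_4(n^\varepsilon)$, where $n$ is the size of the program.*

*Proof.* Start from the program of Theorem 3, with $m$ sufficiently large. Its number of clauses and its body lengths are polynomial in $m$, and hence at most $K$.

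Every branch of a regular proof has length $O(R^2K)$. Indeed, the main clauses write at most $R^2+R$ numerals along it, at $O(K)$ steps each. A test or a *comp* atom adds a length linear in that of the list, which is $O(R^2K)$. Inside a *step* atom the branch passes $O(R)$ times through $\times B$, at $O(RK)$ steps each.

Now make three changes.

1. Redefine *unit* by $\mathit{unit}(X)\leftarrow\times\lambda[\mathit{true}](X)$ and the fact $\mathit{true}(X)\leftarrow$, where $\lambda=2^{(R-1)^4}$. This number is realizable by four applications of Lemma 5.
2. Replace each predicate $r$ having $k$ clauses by a chain $r=r_1,\dots,r_{k+1}$. For $i\le k$, give $r_i$ the $i$-th old clause and the clause $r_i(X)\leftarrow r_{i+1}(X)$. Give $r_{k+1}$ only the two useless clauses $r_{k+1}(X)\leftarrow r_{k+1}(\gamma X)$ with $\gamma\in\{0,1\}$.
3. Set every factor to $1/2$.

The new program is fair, and a proof costs its number of nodes. Let $Z\ge\lambda$ be the new cost of $\mathit{unit}(s)$. It does not depend on $s$, since $\times\lambda$ pops no symbol of $s$.

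Let $\kappa$ be the old cost of the cheaper of $p(\dashv)$ and $q(\dashv)$. Its best proof consisted of regular proofs. After the changes, that proof has at most $K^{O(R^2K^2)}\le2^{R^3}$ nodes outside its *unit* subproofs. This atom therefore now costs at most $\kappa Z+2^{R^3}$. Every proof of the other atom contains at least $\kappa+1$ disjoint *unit* subproofs, and costs at least $(\kappa+1)Z$.

The preference is thus unchanged, and the costs differ by at least $\lambda-2^{R^3}\ge2^R$. The values differ by a factor of at least $2^{2^R}\ge\exp_4(m)$, while $n$ is polynomial in $m$. ∎

If minima are available as well, the penalties need not accumulate. We can then dispense with counting the rows.

**Theorem 5 (mixed modes).** *The preference problem for mixed programs is 3EXPTIME-complete, even with factors in $\{1/2,1\}$. Moreover, there are mixed programs of size polynomial in $\ell$ in which every best proof of some provable query has height at least $\exp_3(\ell)$.*

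*Proof.* Membership is part of Proposition 1. By [6], every language in 3EXPTIME is accepted by an alternating machine in doubly exponential space. We may assume that the machine has one tape, and that each nonhalting configuration has two successors, given by local maps $\tau_0$ and $\tau_1$. Choose $m$, polynomial in the input length, so that the configurations fit into $\Sigma^R$.

Let $\Delta=\Sigma^2$, $b=|\Sigma|$, $g(x,y)=x$ and $h(x,y)=y$. We use the following tests on the first row $(x,y)$. The test $\mathit{move}_t$ says that $y=\tau_t(x)$, and $\mathit{check}_{\rm init}$ says that $y$ is initial. The tests *accepting*, *existential* and *universal* inspect the state in $y$.

The clauses below have min mode, while all gadgets and penalties keep product mode. Here $t$ ranges over $\{0,1,{\rm init}\}$ unless restricted.

```
row_t(X)   ← cell_t(⟨R−1⟩a⋆X)
cell_t(X)  ← more(X) & pos_t(⟨?⟩aX)
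pos_t(X)   ← ×M²[step_Δ](X) & cell_t(X)
cell_t(X)  ← end(X) & check_t(X) & next(X)
check_t(X) ← move_t(X) & ×G[comp_{g,h}](X)     (t = 0, 1)
next(X)    ← accepting(X)
next(X)    ← existential(X) & row_t(X)         (t = 0, 1)
next(X)    ← universal(X) & row_0(X) & row_1(X)
```

A proof of $\mathit{row}_{\rm init}(\dashv)$ costs the maximum of the costs of its scaled *step* and *comp* atoms. It contains at least one scaled *step* atom. Each of these costs at least $2GM^2$, with equality exactly when $e=0$.

If equality holds for all of them, every row has length $R$. Each scaled *comp* atom then costs at least $2GM^2$, with equality exactly when the $x$ of its row is the $y$ of the parent row.

The proofs of cost at most $2GM^2$ thus describe exactly the finite accepting computation trees. The machine accepts if and only if $\mathit{row}_{\rm init}(\dashv)$ has at least the value of $\times(2GM^2)[\mathit{unit}](\dashv)$.

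For the second claim, use a deterministic machine that counts in binary on $\exp_2(\ell)$ cells and then accepts. Every best proof holds the entire computation in one list, and the computation has at least $\exp_3(\ell)$ configurations. ∎

## 4 List Programs and Weighted Grammars

The four shapes of our normal form correspond to the rules $A\to w$, $A\to BC$, $A\to Ba$ and $Aa\to B$ of an indexed grammar, where $w$ is a possibly empty terminal word and $a$ is an index (see [15]). Our results therefore carry over to grammars.

**Corollary 1.** *For indexed grammars with erasing rules allowed, the following problems are 2EXPSPACE-complete.*

*(i) Given rational rule weights in $(0,1]$, combined by product, a sentence, and two nonterminals, decide whether the best derivation of the sentence from the first weighs at least as much as the best derivation from the second. Hardness holds for the empty sentence and weights that sum to 1 for each nonterminal.*

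*(ii) Given two grammars with nonempty languages, decide whether a shortest word of the first is at most as long as a shortest word of the second. Hardness holds for a one-letter terminal alphabet.*

*Proof.* (i) Annotating each nonterminal with the two sentence positions it spans gives a product program of polynomial size, to which Theorem 2 applies. For hardness, put the program of Theorem 4 into normal form and read every fact as an erasing rule. Each auxiliary predicate has a single clause of factor 1, so the weights still sum to 1.

(ii) Give the rule $A\to w$ the factor $2^{-|w|}$ and all other rules the factor 1. The cost of the start symbol is then the length of a shortest word, and Theorem 2 applies. For hardness, put the program of Theorem 3 into normal form. Let *unit* produce one letter and let all other facts erase. ∎

For a weighted CLG, the preference problem is the smallest instance of disambiguation. Add the clauses $r(X)\leftarrow_{1/2}p(X)$ and $r(X)\leftarrow_{1/2}q(X)$ to the program of Theorem 4. Then it is 2EXPSPACE-hard to name even the first clause of the most probable proof of $r(\dashv)$. The normalization needed in Eisele's model does not affect this, since it divides the values of all these proofs by the same constant. By the space hierarchy theorem, there is an $\varepsilon>0$ such that every correct procedure uses space at least $\exp_2(n^\varepsilon)$ on infinitely many programs, however it prunes its search.

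The results also limit translations between the modes. A polynomial-time translation of product list programs into min list programs that preserves preferences would imply 2EXPSPACE = 2EXPTIME. For mixed programs no such translation exists, by the time hierarchy theorem. None of this conflicts with the soundness and completeness theorems of [17]. It shows that the choice of mode matters for search, although the complexity of the threshold problem gives no sign of it.

Our lower bounds treat the grammar as part of the input, and they rely on long deductions that consume no words. They do not address parsing time as a function of sentence length for a fixed grammar. For context-free grammars, which have no list argument, best derivations are found by Knuth's algorithm [14] with polynomially many arithmetic operations.

## 5 Conclusion

We determined the complexity of disambiguation for two extensions of Riezler's scheme, restricted to programs with one list argument modified at its front. With products the problem is 2EXPSPACE-complete, even for fair programs whose competing values are very far apart. With both products and minima it is 3EXPTIME-complete. For minima alone we only extended the known 2EXPTIME upper bound to rational factors.

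The difference between the two extensions appears in the shape of their best proofs. Under products every repeated subproof is paid for, and this keeps the lists of some best proof doubly exponential. Minima allow repetition at no extra cost, and together with products they can force lists that are exponentially longer. Whether the accounting argument of Theorem 1 extends to nested lists, and so to higher-order grammars, remains to be investigated.
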